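# Counting Belief Revision States Gives Maximum Entropy a Non-Degenerate Limit in Multi-Agent Modal Logic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Modal Markov logic applies the principle of maximum entropy by counting non-equivalent epistemic situations. It was defined for one agent, and it degenerates as the vocabulary grows: under fixed finite weights, the probability of believing a contingent propositional fact tends to 0. We show that the degeneracy disappears if situations also record how each agent would revise her beliefs under the AGM postulates. We treat *K45* and *KD45* with any fixed number of agents, and we obtain *S5* by closing the accessibility relations of the *K45* situations. The probability of every modal formula converges as the number of propositions grows. With at least two agents, it converges to the same value as the depth of the situations grows. The limit is a branching process with Poisson parameter $\ln 2$, and it gives every satisfiable formula positive prior probability.

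At fixed modal depth, inference in the limit reduces, with arbitrarily small relative error, to a propositional Markov logic network of polynomial size. At unbounded depth, with subformulas shared, approximating the prior to a small additive error takes randomized polynomial time if the process is subcritical and is PSPACE-complete otherwise. We also prove a convergence law for quantified modal formulas over relational vocabularies, with finite weights divided by the number of groundings.

## 1. INTRODUCTION

A probabilistic logic must say how likely a query is when the knowledge base constrains the distribution without determining it. Markov logic [23] answers with the distribution of maximum entropy, written as a list of weighted formulas. Papai, Kautz and Stefankovic [20] carried this method over to the modal logics *K45*, *KD45* and *S5*, taking the non-equivalent epistemic situations of a single agent as the state space.

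They left two problems open. With several agents there are infinitely many situations, so it is unclear what to count. Even with one agent, the answers do not survive growth of the vocabulary: if we add propositions that the knowledge base never mentions, the probability that the agent believes $p$ tends to 0, whatever finite weights were learned. Two remedies are suggested in [20]. One lets the weights grow with the vocabulary. The other discards situations, and so gives some satisfiable formulas probability 0.

We address both problems by enlarging the state space. In the theory of belief revision [1], an epistemic state consists of what the agent believes together with what she would believe after each piece of news. We count these states, while the knowledge base and the queries stay in the ordinary modal language. Our main result (Theorem 1) is that the resulting distributions have a single non-degenerate limit, whether we let the vocabulary grow or, with several agents, the depth of the belief hierarchy. In *KD45*, for example, the prior probability that an agent believes $p$ tends to $\sqrt2-1$. For *S5* with several agents, we count the *K45* situations and close their accessibility relations.

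The limit has four further properties.

- In *K45* it is the only prior on an infinite vocabulary that meets four conditions drawn from the distribution of [20] (Theorem 2).
- For a fixed number of agents and fixed depth, approximate propositional model counting suffices for approximate inference (Theorem 3). For the original *K45* model, this would collapse the polynomial hierarchy.
- At unbounded depth, with subformulas shared, additive approximation of the prior changes from easy to PSPACE-hard exactly where the limiting process becomes supercritical. For *K45* and *S5* this is between two and three agents (Theorem 4).
- Relational first-order modal Markov logic with scaled finite weights obeys a convergence law (Theorem 5). The law fails for the original state space.

## 2. BACKGROUND

### 2.1 Modal Markov Logic

Let $\Sigma$ be a finite set of situations, and let the *prior* $\mu_\Sigma(F)$ be the fraction of them that satisfy $F$. A knowledge base is a list $KB=\{(w_j,F_j): j\le k\}$. For $t\in\{0,1\}^k$, let $\Phi(t)$ say that each $F_j$ has truth value $t_j$, and put $w(t)=\sum_j t_jw_j$. The probability of a query is

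$$\Pr(F)=\frac{\sum_t e^{w(t)}\,\mu_\Sigma(\Phi(t)\wedge F)}{\sum_t e^{w(t)}\,\mu_\Sigma(\Phi(t))}. \tag{1}$$

A *hard* formula $F_j$ contributes no weight and restricts both sums to $t_j=1$. We always assume that the hard formulas are jointly satisfiable.

In [20], a situation consists of a truth assignment to a finite set $\Omega$ of propositions and the set of assignments that the agent considers possible. That paper sets three goals.

(i) Every formula has a probability.

(ii) Non-modal knowledge bases behave as in propositional Markov logic.

(iii) Without hard formulas, a strictly stronger formula has strictly smaller probability.

Goal (iii) holds there for each finite $\Omega$ and fails in the limit.

### 2.2 Modal Logics K45, KD45 and S5 with Several Agents

Fix $m\ge1$ agents. Formulas are built from propositions and *true* using $\neg$, $\wedge$ and $B_1,\dots,B_m$. The size $|F|$ is the number of distinct subformulas of $F$, and formulas are stored with subformulas shared. The depth is the maximal nesting of modal operators. Each agent's accessibility relation is transitive and Euclidean in *K45*, also serial in *KD45*, and an equivalence relation in *S5* [13].

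A formula is *$i$-objective* if it is a Boolean combination of propositions and formulas $B_j\psi$ with $j\ne i$. It is *$i$-subjective* if it is a Boolean combination of formulas $B_i\psi$.

A *tree* will be a rooted, finitely branching tree whose nodes are labelled by truth assignments and whose edges are labelled by agents, with consecutive edges carrying different agents. The root has level 0. An *$i$-family* consists of a node not entered by an $i$-edge, called its *head*, and the $i$-children of that node. For each $i$, the $i$-families partition the nodes. A tree is read as a Kripke structure as follows.

- In *K45* and *KD45*, every member of an $i$-family has $i$-access to exactly the children in that family.
- In *S5*, every member has $i$-access to the whole family. This is the equivalence closure of the previous relation.

A tree satisfies $F$ if its root does. Write $T|d$ for the nodes of $T$ of level at most $d$. An access step raises the level by at most one, so $T|d$ determines which formulas of depth at most $d$ are satisfied.

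For *KD45*, call a tree *$d$-admissible* if every family whose head has level below $d$ contains a child. Such a tree can be made serial without changing $T|d$. For *K45* and *S5*, every tree is $d$-admissible. In all three logics, an unsatisfiable formula of depth at most $d$ is false in every $d$-admissible tree.

### 2.3 Belief Revision

A *ranking* of a finite non-empty set $U$ is an ordered partition $(L_0,L_1,\dots,L_r)$ of $U$ in which only $L_0$ may be empty. The agent believes what holds throughout the *first layer* $L_0$. After learning a consistent $\psi$, she believes what holds at the $\psi$-members of the earliest layer that has any. Rankings correspond one-to-one to belief sets equipped with a revision function satisfying the AGM postulates [1, 9, 15].

Let $\mathcal R(U)$ be the set of rankings of $U$, restricted to $L_0\neq\emptyset$ in the case of *KD45*. Let $a_N$ be the number of ordered partitions of an $N$-element set into non-empty parts. If $|U|=N$, then $|\mathcal R(U)|$ is $a_N$ for *KD45* and $2a_N$ otherwise.

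Throughout, $\lambda=\ln2$. The exponential generating function of $a_N$ is $1/(2-e^z)$, and its dominant pole gives the classical estimate [6]

$$a_N=\frac{N!}{2\lambda^{N+1}}(1+\eta_N),\qquad \eta_N=O(2^{-N}). \tag{2}$$

## 3. DEFINING THE MAXIMUM ENTROPY DISTRIBUTION

Let $\Omega$ be finite and non-empty, and let $X$ be its set of truth assignments. An introspective agent is uncertain only about the facts and the states of the other agents, so these are what she ranks. Put

$$O^i_0=X,\qquad O^i_{r+1}=X\times\prod_{j\ne i}\mathcal R(O^j_r),\qquad \Sigma_{\Omega,D}=X\times\prod_{j=1}^m\mathcal R(O^j_{D-1}).$$

We call the members of $\Sigma_{\Omega,D}$ *situations of depth $D$*. Write $N_r=|O_r^i|$. If $m=1$, then $N_r=2^{|\Omega|}$ for all $r$. If $m\ge2$, then $N_{r+1}\ge 2\,N_r!\ge 2^{N_r}$.

These situations are pairwise non-equivalent once the language can express revision. Write $B_j(\phi\mid\psi)$ for "after learning $\psi$, agent $j$ would believe $\phi$". Suppose inductively that each $u\in O^j_r$ is singled out by a $j$-objective formula $\chi_u$ of depth at most $r$. Then $B_j\neg\chi_u$ tells us whether $u\in L_0$, and for $u\ne v$ the formula $B_j(\chi_u\mid\chi_u\vee\chi_v)$ tells us whether $u$ precedes $v$. Together they determine the ranking. We are thus following the recipe of [20], with equivalence judged in a richer language.

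A situation $\sigma=(x,R_1,\dots,R_m)$ unfolds into a tree $T(\sigma)$. The root has label $x$ and one $i$-child for each member of the first layer of $R_i$. Each child unfolds in the same way, and members of $O^i_0$ are leaves. We evaluate ordinary modal formulas of depth at most $D$ in $T(\sigma)$. We write $\mu_{\Omega,D}$ for the prior and $\Pr_{\Omega,D}$ for (1).

For *S5*, this counts the same situations as for *K45*, and $L_0$ lists the alternatives that the agent cannot tell from the actual one. With one agent we could instead keep only the situations with $x\in L_0$. Deleting $x$ then leaves a uniform *K45* ranking of the other assignments, so Lemma 1 below gives the same limit. With several agents the closure is part of our definition, and we make no claim about counting only truthful situations.

DEFINITION 1. *Let $\kappa$ be a random integer whose probabilities $\rho_k=\mathbb P(\kappa=k)$ are*

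$$\rho_k=\frac{\lambda^k}{2\,k!}\ \ (k\ge0)\ \text{ for K45 and S5},\qquad \rho_0=0,\ \ \rho_k=\frac{\lambda^k}{k!}\ \ (k\ge1)\ \text{ for KD45}.$$

*Let $G$ be the random tree in which the numbers of children in the families are independent copies of $\kappa$, and the labels are independent and uniform. Let $\mu(F)$ be the probability that $G$ satisfies $F$. Define $\Pr_\infty$ by (1) with prior $\mu$. The branching number is $b=(m-1)\,\mathbb E\kappa$.*

Thus $\kappa$ is Poisson with parameter $\ln 2$, conditioned to be positive in *KD45*. Its mean is $2\ln2$ in *KD45* and $\ln 2$ otherwise. The value $\mu(F)$ involves no depth bound and does not depend on propositions absent from $F$. We write $\operatorname{dist}$ for total variation distance.

THEOREM 1. *There is an absolute constant $C$ such that, for $1\le d\le D$ and $\sigma$ uniform on $\Sigma_{\Omega,D}$,*

$$\operatorname{dist}\big(T(\sigma)|d,\ G|d\big)\le \frac{C\,m\,(1+b+\dots+b^{d-1})}{N_{D-d}}. \tag{3}$$

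*Hence $\mu_{\Omega,D}(F)\to\mu(F)$ for every formula $F$ of depth at most $d$ as $|\Omega|\to\infty$ and, if $m\ge2$, also as $D\to\infty$. Moreover, $\mu(F)>0$ if and only if $F$ is satisfiable.*

Below, limits are taken along any sequence of pairs $(\Omega,D)$ such that $\Omega$ contains the propositions in use, $D\ge d$, and $N_{D-d}\to\infty$. The proof of Theorem 1 rests on two lemmas.

LEMMA 1. *Let $|U|=N$. List the first layer of a uniform member of $\mathcal R(U)$ in random order. This list is within distance $C/N$ of a list of $\kappa$ independent uniform members of $U$.*

PROOF. Each permitted first layer of size $k\le N$ belongs to $a_{N-k}$ rankings. By (2),

$$\mathbb P(|L_0|=k)=\binom Nk\frac{a_{N-k}}{|\mathcal R(U)|}=\rho_k\,\frac{1+\eta_{N-k}}{1+\eta_N}.$$

This differs from $\rho_k$ by $O(\rho_k2^{k-N})$. The same bound holds for $k>N$, where the probability is 0. Since $\sum_k\rho_k2^k$ is finite, $\operatorname{dist}(|L_0|,\kappa)=O(2^{-N})$.

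Given its length $k$, the first list is distributed as the second conditioned on having no repetition. A repetition has probability at most $\binom k2/N$, and $\mathbb E\binom\kappa2$ is finite. $\square$

LEMMA 2. *A satisfiable formula $F$ of depth at most $d$ holds in a $d$-admissible tree of height at most $d$ with at most $|F|$ children per family. Consequently $\mu(F)>0$, and $\mu(F)\ge2^{-\mathrm{poly}(|F|)}$ when $m$ and $d$ are fixed.*

PROOF. We use the standard selection of witnesses [13]. Let $F$ hold at a state $v$ of a Kripke structure $\mathcal M$. We build a tree and a label-preserving map $h$ into $\mathcal M$, sending the root to $v$.

Suppose $s$ has level below $d$ and heads an $i$-family. For each subformula $B_i\phi$ false at $h(s)$, give $s$ an $i$-child mapped to an $i$-successor of $h(s)$ where $\phi$ fails. In *KD45*, if this creates no child, add one mapped to any $i$-successor.

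We claim that a node $s$ of level $\ell$ agrees with $h(s)$ on all subformulas of depth at most $d-\ell$. The proof is by induction, and only the case $B_i\phi$ needs an argument. Let $s_0$ head the $i$-family of $s$. By transitivity and the Euclidean property, $h(s)$ and $h(s_0)$ have the same $i$-successors. Every node $i$-accessible from $s$ has level at most $\ell+1$ and is mapped to such a successor; in *S5* this includes $s_0$, by reflexivity. If $B_i\phi$ fails at $h(s)$, one of these nodes is a witness. The claim follows, so the tree satisfies $F$.

The tree has at most $(m|F|+1)^d$ nodes. Consider the probability that $G|d$ reproduces it on the propositions of $F$. Each family with head below level $d$ contributes a factor $\rho_k\ge 2^{-O(|F|^2)}$, and each node contributes a factor of at least $2^{-|F|}$. $\square$

PROOF OF THEOREM 1. For $1\le h\le d$, consider the first $h$ generations unfolded from a uniform ranking of $O^i_{D-d+h-1}$. Let $e_h$ be their distance from the first $h$ generations descending from one $i$-family of $G$. By symmetry $e_h$ does not depend on $i$. Put $e_0=0$.

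The sizes $N_r$ are non-decreasing. By Lemma 1 we may therefore replace the first layer by $\kappa$ independent uniform members of $O^i_{D-d+h-1}$, at a cost of at most $C/N_{D-d}$. Each member has a uniform assignment. If $h\ge2$, it also has $m-1$ independent uniform rankings, each of whose unfoldings can be replaced by its counterpart in $G$ at a cost of $e_{h-1}$. Averaging over $\kappa$ gives

$$e_h\le C/N_{D-d}+b\,e_{h-1}. \tag{4}$$

The root has a uniform label and $m$ independent rankings, so the distance in (3) is at most $me_d$. This proves (3) and the convergence. The last assertion follows from Lemma 2 and the admissibility of $G$. $\square$

Learning is also stable in the limit.

COROLLARY 1. *(a) For every knowledge base and query, $\Pr_{\Omega,D}(F)\to\Pr_\infty(F)$. The limit meets goals (i)–(iii) for formulas of all depths over infinitely many propositions.*

*(b) Let $V$ be the set of $t$ with $\Phi(t)$ satisfiable, and let $c$ lie in the convex hull of $V$. Under the maximum entropy distribution on $\Sigma_{\Omega,D}$ subject to $\Pr(F_j)=c_j$ for all $j$, the probability of every formula converges. If $c$ is in the relative interior of the hull, the weights can be chosen to converge to finite values.*

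PROOF. The numbers $q_t=\mu_{\Omega,D}(\Phi(t))$ vanish outside $V$ and have positive limits on $V$. Convergence in (a) follows from (1). Goal (i) is immediate, (ii) holds because the root label of $G$ is uniform, and (iii) follows from positivity.

For (b), the maximum entropy distribution is uniform within each $\Phi(t)$. Its masses $p_t$ therefore minimize $\sum_{t\in V}p_t\ln(p_t/q_t)$ over the fixed polytope of distributions on $V$ with mean $c$. The objective is strictly convex in $p$ and jointly continuous for positive $q$, so the minimizer depends continuously on $q$. Hence $\sum_tp_t\,\mu_{\Omega,D}(\Phi(t)\wedge F)/q_t$ converges.

If $c$ is in the relative interior, the polytope has a strictly positive point. The minimizers, including the limiting one, are then strictly positive, since $p\ln p$ has slope $-\infty$ at 0. Lagrange's conditions give $\ln(p_t/q_t)=w_0+\sum_jw_jt_j$ on $V$. The least-norm solution $w$ is a linear function of the left-hand sides, so it converges. $\square$

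The generating function $\mathbb E\,x^\kappa$ is $2^x-1$ for *KD45* and $2^{x-1}$ otherwise. This gives Table 1. Its entries are the normalized counting rules of [20, Table 1], with each model count replaced by the fraction of models and $|\Omega|$ set to 0.

| $F$ | *K45* | *KD45* | *S5* |
|---|---|---|---|
| $B_i\phi$ | $2^{\mu(\phi)-1}$ | $2^{\mu(\phi)}-1$ | $\mu(\phi)\,2^{\mu(\phi)-1}$ |
| $\phi_0\wedge B_i\phi$ | $\mu(\phi_0)\,2^{\mu(\phi)-1}$ | $\mu(\phi_0)(2^{\mu(\phi)}-1)$ | $\mu(\phi_0\wedge\phi)\,2^{\mu(\phi)-1}$ |

Table 1: The limit $\mu(F)$ for non-modal $\phi_0$ and $\phi$

In *K45* and *KD45*, the table holds for all $i$-objective $\phi_0$ and $\phi$. The truth of such a formula at the root or at one of its $i$-children depends only on that node's label and on what descends from its other $m-1$ families. These data are independent and identically distributed across those nodes.

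EXAMPLE 1. *For one agent in KD45 and $|\Omega|=1,2,3$, the prior of [20] gives $Bp$ the probabilities $1/3$, $1/5$ and $1/17$. Ours gives $1/3$, $29/75\approx0.387$ and $219509/545835\approx0.402$, with limit $\sqrt2-1\approx0.414$. The weight that makes $\Pr(Bp)=c$ tends to $\ln\frac{c}{1-c}+\frac12\ln2$. With two agents, $\mu(B_2B_1p)=2^{\sqrt2-1}-1$.*

For *K45*, the limit can also be characterized without mentioning revision. The single-agent prior of [20] satisfies conditions (a)–(c) below for each finite $\Omega$, and it satisfies (d) when $\Omega$ is empty.

THEOREM 2. *In K45 with infinitely many propositions, $\mu$ is the only finitely additive probability $P$ on formulas, taken up to equivalence, such that for every agent $i$:*

*(a) $P$ is uniform on truth assignments, and $P(\phi_0\wedge\dots\wedge\phi_m)=\prod_{j=0}^m P(\phi_j)$ whenever $\phi_0$ is non-modal and each other $\phi_j$ is $j$-subjective;*

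*(b) if $\phi,\psi$ are $i$-objective and $P(\phi)\le P(\psi)$, then $P(B_i\phi)\le P(B_i\psi)$;*

*(c) if $\phi,\psi$ are $i$-objective and incompatible, then $B_i\neg\phi$ and $B_i\neg\psi$ are independent;*

*(d) $P(B_i\,\mathit{false})=1/2$.*

PROOF. The prior $\mu$ satisfies (a) by construction, and (b)–(d) because $\mu(B_i\neg\phi)=2^{-\mu(\phi)}$ for $i$-objective $\phi$.

Conversely, let $\alpha$ range over the $2^n$ complete conjunctions of literals in $n$ propositions. By (a) and (b), all $P(B_i\neg\alpha)$ have the same value $v$. By (c), excluding any $k$ given conjunctions has probability $v^k$, and (d) gives $v^{2^n}=1/2$. Thus

$$P(B_i\neg\phi)=2^{-P(\phi)} \tag{5}$$

for non-modal $\phi$. Dyadic rationals are dense, so (b) extends (5) to all $i$-objective $\phi$.

Suppose $B_i\chi$ occurs in $\psi$ outside all modal operators, and let $\psi^+$ and $\psi^-$ replace those occurrences by *true* and *false*. In *K45*,

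$$B_i\psi\equiv(B_i\chi\wedge B_i\psi^+)\vee(\neg B_i\chi\wedge B_i\psi^-).$$

Repeated use turns any formula of depth $d+1$ into a Boolean combination of propositions and formulas $B_i\psi$ with $\psi$ $i$-objective of depth at most $d$. By inclusion-exclusion, as in [20], its probability is an integer combination of terms $P(\phi_0\wedge B_1\psi_1\wedge\dots\wedge B_m\psi_m)$ with $\phi_0$ non-modal and each $\psi_i$ of this kind. By (a) and (5), these terms are determined by probabilities at depth at most $d$. Induction gives $P=\mu$. $\square$

## 4. INFERENCE

Throughout this section the logic and the number of agents are fixed. The spaces $\Sigma_{\Omega,D}$ grow as a tower of exponentials when $m\ge2$, but we need not enumerate them. We first show that at fixed depth any propositional inference engine can be used.

THEOREM 3. *Fix $d$. Given a knowledge base and a query $F$, all of depth at most $d$, and $0<\epsilon<1$, one can construct a propositional Markov logic network and a query whose probability is within a factor $e^{\pm\epsilon}$ of $\Pr_\infty(F)$. The time is polynomial in the input size and $\log(1/\epsilon)$. The finite weights used are the original ones and the numbers $\ln\rho_k$.*

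PROOF. Let $K$ be an integer to be chosen. Let $T^*$ be the tree shape of height at most $d$ in which every family with head below level $d$ has $K$ children. Give each node its own copy of the propositions in the input.

Give each of those families a variable $z_k$ of weight $\ln\rho_k$ for every $k\le K$ with $\rho_k>0$, and a hard formula saying that exactly one of them is true. If $z_k$ is true, the first $k$ children of the family are *active*.

For each node $s$ of level $\ell$ and each subformula $\phi$ of depth at most $d-\ell$, add a variable $y_{s,\phi}$ defined by a hard equivalence. The Boolean cases follow the connectives. The variable $y_{s,B_i\psi}$ says that $y_{s',\psi}$ holds for each active child $s'$ in the $i$-family of $s$, and in *S5* also for its head. These variables are determined by the others, so they do not change the distribution. Finally, give $y_{\mathrm{root},F_j}$ the weight of $F_j$, or make it hard if $F_j$ is hard, and ask the query $y_{\mathrm{root},F}$.

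The network computes (1) with a prior $\mu_K$, defined as $\mu$ but with $\kappa$ conditioned on $\kappa\le K$. The argument for (4), with $\mathbb P(\kappa>K)=O(2^{-K})$ in place of $C/N_{D-d}$, shows that $\mu_K$ and $\mu$ differ by $O(2^{-K})$ on all formulas of depth at most $d$.

Consider the formulas $\Phi(t)$ and $\Phi(t)\wedge F$. Each is either unsatisfiable, and has probability 0 under both priors, or has $\mu$-probability at least $2^{-\mathrm{poly}}$ by Lemma 2. So some $K$ polynomial in the input size and $\log(1/\epsilon)$ makes every term of (1) correct within a factor $e^{\pm\epsilon/2}$. The tree $T^*$ has $O(K^d)$ nodes. $\square$

COROLLARY 2. *At fixed depth, if the numbers $e^{w_j}$ are rationals given in binary, $\Pr_\infty(F)$ can be approximated to relative error $\epsilon$ by a randomized algorithm with an NP oracle, in time polynomial in the input size and $1/\epsilon$.*

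PROOF. Round the $\rho_k$ to polynomially many bits. After clearing denominators, the probability is a ratio of two #P functions. Each #P function has such an approximation algorithm [25]. $\square$

Approximate model counting was proposed in [20] as a route to approximate inference. For the original state space, the next result rules out a guarantee like Corollary 2 unless the polynomial hierarchy collapses, because that hierarchy is contained in $\mathrm P^{\mathrm{PP}}$ [26].

PROPOSITION 1. *In the K45 model of [20], with one hard formula of depth one, inference to additive error $1/5$ is PP-hard.*

PROOF. Let a propositional formula $\phi$ have $c$ satisfying assignments over $p_1,\dots,p_n$. Deciding whether $c>2^{n-1}$ is PP-complete. Let $\Omega$ also contain $r$ and two unused propositions. Take the hard formula $B(r\wedge\phi)\vee B(\neg r\wedge p_1)$ and the query $B(r\wedge\phi)$.

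The two disjuncts hold for $A=16^c$ and $A'=16^{2^{n-1}}$ sets of assignments, and only the empty set satisfies both. The answer is therefore $A/(A+A'-1)$. It is at least $16/17$ if $c>2^{n-1}$ and at most $16/31$ otherwise. The gap exceeds $2/5$. $\square$

At unbounded depth the branching number decides the complexity. We have $b<1$ when $m=1$, and when $m=2$ in *K45* or *S5*. In all other cases $b\ge2\ln2>4/3$.

THEOREM 4. *Consider approximating $\mu(F)$ to additive error $\epsilon$, for formulas $F$ of arbitrary depth with subformulas shared.*

*(a) The problem can be solved in polynomial space.*

*(b) If $b<1$, it can be solved in randomized time polynomial in $|F|$ and $1/\epsilon$.*

*(c) If $b>1$, there is a constant $\delta>0$ such that distinguishing $\mu(F)=0$ from $\mu(F)\ge\delta$ is PSPACE-hard.*

The usual hardness proofs for modal logic do not give (c), because they prescribe a model that a random tree almost never matches. We instead let the random tree evaluate a quantified Boolean formula by passing messages towards the root.

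Assume $b>1$. Use two propositions to give each node one of four colors. Call a child *proper* if its color differs from its parent's. In all three logics, the formula

$$D_j\phi=\bigvee_{c}\big(\mathrm{color}=c\ \wedge\ \neg B_j\neg(\mathrm{color}\ne c\wedge\phi)\big)$$

holds at the head of a $j$-family exactly when some proper $j$-child satisfies $\phi$.

A tuple $(\phi^1,\dots,\phi^m)$ *expresses* a property $A$ of non-root nodes if $\phi^i$ agrees with $A$ at every $i$-child. Write $\Diamond A$ for the property "some proper child has $A$". It is expressed by the tuple with entries $\bigvee_{j\ne i}D_j\phi^j$. So each use of $\Diamond$ or of a Boolean connective adds $O(1)$ subformulas.

Fix a quantified Boolean formula $Q_1y_1\cdots Q_ny_n\,\theta$. The *value* of a string $z\in\{0,1\}^k$ is the truth value of $Q_{k+1}y_{k+1}\cdots Q_ny_n\,\theta$ with $(y_1,\dots,y_k)=z$.

DEFINITION 2. *A $k$-stage of density $p$ gives each non-root node at most one message $z\in\{0,1\}^k$, as a function of the labelled subtree at that node. In $G$, conditioned on the node's color and incoming agent, each $z$ must occur with probability $p2^{-k}$. A stage comes with formulas expressing the properties $H$ ("has a message"), $Z_{l,a}$ ("has a message with $z_l=a$") and $V_a$ ("has a message of value $a$"), for $l\le k$ and $a\in\{0,1\}$.*

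LEMMA 3. *If $b>1$, there is a constant $\delta_0\in(0,1]$ such that, for $1\le k\le n$, every $k$-stage of density at least $\delta_0$ can be turned into a $(k-1)$-stage of density at least $\delta_0$ by adding $O(n^2)$ subformulas.*

PROOF. Put $C_l=\Diamond Z_{l,0}\wedge\Diamond Z_{l,1}$. We use two operations, each adding $O(n)$ subformulas.

*Relay.* A node receives $z$ if the set of messages of its proper children is $\{z\}$. This is expressed by

$$H'=\Diamond H\wedge\bigwedge_l\neg C_l,\qquad Z'_{l,a}=H'\wedge\Diamond Z_{l,a},\qquad V'_a=H'\wedge\Diamond V_a.$$

*Merge.* A node receives $z\in\{0,1\}^{k-1}$ if that set is $\{z0,z1\}$. Here

$$H'=C_k\wedge\bigwedge_{l<k}\neg C_l,\qquad Z'_{l,a}=H'\wedge\Diamond Z_{l,a}.$$

We take $V'_1=H'\wedge\Diamond V_1$ if $Q_k=\exists$, and $V'_1=H'\wedge\neg\Diamond V_0$ if $Q_k=\forall$. In both cases $V'_0=H'\wedge\neg V'_1$.

Let $J$ be the number of children of a non-root node, so that $\mathbb EJ=b$. Whatever the node's color and agent, each child independently is proper and has a message with probability $q=3p/4$, and these messages are independent and uniform. Both operations commute with flipping any retained bit in all messages. Hence both produce stages.

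A relay succeeds when exactly one proper child has a message, so its density is at least

$$g(p)=\mathbb E\big[Jq(1-q)^{J-1}\big].$$

The function $g$ is continuous and positive on $(0,1]$, and $g(p)/p\to3b/4>1$ as $p\to0$. Choose $\gamma>1$ and $p_0\in(0,1]$ with $g(p)\ge\gamma p$ for $p\le p_0$. Let $\delta_0$ be the minimum of $g$ on $[p_0,1]$. Then $g(p)\ge\min(\gamma p,\delta_0)$ for all $p$, so $t$ relays give density at least $\min(\gamma^tp,\delta_0)$.

A merge succeeds when exactly two proper children have messages and these differ in the last bit only. Since $1-q\ge1/4$, its density is at least

$$2^{-k}\,\mathbb E\Big[\tbinom J2q^2(1-q)^{J-2}\Big]\ge c_0\,p^2\,2^{-k}$$

for a constant $c_0>0$. One merge followed by $O(n)$ relays therefore restores density $\delta_0$. $\square$

PROOF OF THEOREM 4. (a) Let $d$ be the depth of $F$. Replace the law of $\kappa$ by a nearby law on $\{0,\dots,K\}$ whose probabilities are multiples of $2^{-r}$. By the argument for (4), the error in $\mu(F)$ is at most $m(1+b+\dots+b^{d-1})$ times the distance between the two laws. So $K$ and $r$ polynomial in $|F|$ and $\log(1/\epsilon)$ make it at most $\epsilon/2$.

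A nondeterministic machine now traverses the tree $T^*$ of Theorem 3 depth first. It guesses $r$ bits for each family, which select the active children, and a label and the values $y_{s,\phi}$ for each node. It accepts if all defining equivalences hold and $y_{\mathrm{root},F}$ is true. Polynomial space suffices: the machine stores the current path and the running conjunctions for the families on it, and compares each $i$-child's values for $B_i$-formulas with those of its parent.

Each choice of bits and labels has exactly one consistent choice of the values $y_{s,\phi}$. The desired probability is thus the number of accepting runs divided by a known power of two. By Ladner's theorem [18], the binary digits of the number of accepting runs of a halting polynomial-space machine are computable in polynomial space.

(b) The whole tree $G$ has expected size $1+m\,\mathbb E\kappa/(1-b)$, which is a constant. Sample it, abandoning the sample if it exceeds $O(1/\epsilon)$ nodes. By Markov's inequality this can be made to happen with probability at most $\epsilon/2$. Evaluate $F$ on each remaining sample in polynomial time, and average over $O(\epsilon^{-2})$ samples.

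(c) Let each node's initial message be its own assignment to $y_1,\dots,y_n$. This is an $n$-stage of density 1, with $V_1=\theta$. Apply Lemma 3 $n$ times to obtain a $0$-stage of density at least $\delta_0$. The value of its only possible message is the truth value of the quantified Boolean formula.

Let $(\phi^1,\dots,\phi^m)$ express the final $V_1$, and put $F=D_1\phi^1$. This formula has size $O(n^3+|\theta|)$. If the quantified Boolean formula is false, then $\mu(F)=0$. If it is true, the root has a $1$-child with probability at least $1/2$, and the first such child is proper and has a message with probability at least $3\delta_0/4$. Take $\delta=3\delta_0/8$. $\square$

## 5. INFINITE DOMAINS

So far the formulas stayed fixed while the vocabulary grew. In first-order Markov logic the ground formulas grow with it. We can handle this case because the bound (3) does not depend on the size of the formula.

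Fix a finite non-empty set of predicates of positive arity, with equality and without constants or function symbols. Let $\Omega_n$ be the set of ground atoms over the domain $\{1,\dots,n\}$, which is the same at every state. Quantifiers and modal operators may be nested freely, as in $\exists x\,B_1\forall y\,\neg B_2R(x,y)$. Expanding the quantifiers gives a propositional modal formula of the same depth.

In the state space of [20], probabilities need not converge even for the empty knowledge base. Let $\theta$ say that $R$ is a perfect matching. For odd $n$, the formula $B\neg\theta$ is valid. For even $n$, the counting rules of [20] give it probability at most $2^{-c}$ in each of the three logics, where $c$ is the number of models of $\theta$. Since $c\to\infty$ along even $n$, there is no limit.

We allow the knowledge base to contain formulas $F_j(\bar x_j)$ with free variables and finite weights $w_j$. In the spirit of [14, 19], each weight is divided by the number of groundings. A situation $\sigma\in\Sigma_{\Omega_n,D}$ thus has probability proportional to $\exp\sum_jw_jf_j(\sigma)$, where $f_j(\sigma)$ is the fraction of groundings of $F_j$ that it satisfies.

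THEOREM 5. *Fix the logic and $m$. Let such a knowledge base and a sentence $F$ have depth at most $d$, where $d\ge1$. For any $D=D(n)\ge d$, the probability of $F$ converges as $n\to\infty$. The limit does not depend on $D$. If the weights are rational, it can be computed to any precision.*

We use the zero-one law in the following form [4, 8]. Given a first-order formula over finitely many predicates of positive arity, one can compute a quantifier-free formula that is equivalent to it in a uniform random structure on $\{1,\dots,n\}$ with probability tending to 1. For a sentence, this formula is *true* or *false*.

PROOF OF THEOREM 5. The factor $\exp\sum_jw_jf_j$ depends only on $T(\sigma)|d$ and lies between two positive constants. Also $N_{D-d}\ge2^{|\Omega_n|}\to\infty$. By (3), replacing $T(\sigma)|d$ with $G|d$ changes the probability of $F$ by $o(1)$.

Condition on the *shape* $S$ of $G|d$, meaning the finite tree without its node labels. Its probability $\pi(S)$ does not depend on $n$. The labels together form one uniform random structure, over a vocabulary with a copy of each predicate for each node of $S$. Replace each modal operator by the finite conjunction over the accessible nodes. This translates $F$ and the $F_j$ into first-order formulas over that vocabulary.

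By the zero-one law, the truth value of $F$ converges in probability to a computable $\chi(S)\in\{0,1\}$. Each $F_j$ may likewise be replaced by a quantifier-free formula. Its instances on tuples with no common entry are independent, so the fraction of true instances has variance $O(1/n)$. Hence $f_j$ converges in probability to a computable rational $\bar f_j(S)$, namely the probability of the quantifier-free formula on a tuple of distinct elements.

By dominated convergence, the probability of $F$ tends to

$$\frac{\sum_S\pi(S)\,\chi(S)\exp\sum_jw_j\bar f_j(S)}{\sum_S\pi(S)\exp\sum_jw_j\bar f_j(S)}.$$

The numbers $\pi(S)$ are computable and sum to 1, and the exponential factors have known positive bounds. Enumerating shapes until the remaining mass is small therefore approximates the limit. $\square$

EXAMPLE 2. *Take one agent in KD45 and the empty knowledge base. The sentence $\forall x\,(BP(x)\vee B\neg P(x))$ says that she has an opinion about every individual. If the root has $k$ children, it holds with probability $2^{-(k-1)n}$. Its limiting probability is therefore $\rho_1=\ln2$.*

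When $b<1$ and $D(n)\to\infty$, Theorem 5 also holds for formulas with a common belief or common knowledge operator, evaluated in $T(\sigma)$. Indeed, $G$ reaches level $h$ with probability at most $m\,\mathbb E\kappa\,b^{h-1}$. Applying (3) with $d=h$ and then letting $h$ grow shows that the distance between the whole trees $T(\sigma)$ and $G$ tends to 0. On a finite shape the new operator is again a finite conjunction, and the rest of the proof is unchanged.

## 6. RELATED WORK

The closest work is [20], from which we take the counting of non-equivalent situations, goals (i)–(iii), and the use of inclusion-exclusion. Our hierarchy of situations follows the finite-depth constructions of [5], the objective formulas of [12], and multi-agent belief revision as in [3]. That maximum entropy depends on the representation is well known [11], and our result uses this dependence.

The choice of rankings matters. With strict linear orders the first layer is a single world, so the agent has an opinion on everything. Independent sequences of worlds, which describe that case, go back to van Fraassen [27]. With arbitrary partial orders about a quarter of all worlds are minimal [16], and the probability of $Bp$ again tends to 0. The Poisson law for the block sizes of a random ordered partition is classical [6], and Lemma 1 is a quantitative form of it. Theorem 2 adapts the idea that the probabilities of avoiding sets determine a Poisson process [22].

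Limit laws for modal logic have mostly been studied by counting Kripke structures with a growing number of states [10, 24, 28]. Ghosh and Schwarzentruber [7] count trees and graphs for a modal logic with counting operators, and exhibit non-convergence as the branching factor grows. They also combine a depth-first traversal with Ladner's theorem, as we do in Theorem 4(a). Podder and Spencer [21] compute first-order probabilities on Poisson branching trees, taking the random tree as given. Our proof of Theorem 4(c) borrows the idea of repeatedly combining and amplifying random samples from the PSPACE-hardness of quadratic dynamical systems [2]. Domain-size asymptotics for non-modal Markov logic are studied in [14, 17, 19].

## 7. CONCLUSIONS AND FUTURE WORK

Counting belief revision states gives modal Markov logic a limit over infinitely many propositions and belief hierarchies of unbounded depth. Finite weights keep their effect in this limit, and no satisfiable propositional modal formula has prior probability 0. At fixed depth, inference reduces to the propositional case with arbitrarily small relative error. At unbounded depth, the cost of additive approximation of the prior is decided by whether the branching number exceeds 1.

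Three questions remain. For *S5* with several agents we used the closure of the *K45* situations, and we do not know whether the same limit arises from a natural count of truthful situations alone. In the first-order case we have not treated hard constraints or unscaled weights, and it would be useful to know which fragments then admit limits or lifted inference. Finally, our treatment of common belief covers only the subcritical case.
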